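# How Many Gains Does an Information Bottleneck Need? The Limits of Rescaling a Frozen Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

For jointly Gaussian data, one frozen feature map followed by budget-dependent gains and noise solves the information bottleneck (IB) at every budget. Tavakoli and Bose showed that a sufficient feature map can be frozen for any source, provided that the compressor behind it is unrestricted. We determine what is lost when the compressor must consist of $m$ scalar controls. Each control may turn an arbitrary block of features up or down through arbitrary noise, independently across blocks. With $K$ labels and multipliers $\beta\le\bar\beta$, the worst-case loss in the IB Lagrangian is
$$\Theta\Big(\frac{\log K}{m^2}\,\log\min\{m+1,K,\bar\beta\}\Big).$$
In particular, gains that all increase with $\beta$ can lose a constant fraction of $\log K$, however many features they act on. The obstruction is also typical: almost every finite source with at least four input letters has loss $\Theta(m^{-2})$. Independence across blocks is essential. If the frozen features share randomness hidden from the decoder, two gains approximate the entire IB path of any finite source.

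## 1 Introduction

The IB [1] asks for a stochastic summary $T$ of an input $X$ that predicts a label $Y$ at small rate $I(X;T)$. A budget $\lambda=1/\beta$ sets the price of rate, and each budget has its own optimal encoder. Tavakoli and Bose [3] study how much of that encoder can be built without knowing the budget. They prove that a sufficient representation $F(X)$ serves all budgets, and they fit a new compressor on top of it for each one. We study how simple this budget-dependent part can be made.

**What the Gaussian solution suggests.** For jointly Gaussian $(X,Y)$ the optimum is [2]
$$T_\lambda=D(\lambda)F(X)+\xi,\qquad D(\lambda)\text{ diagonal},\quad \xi\sim\mathcal N(0,\mathbf I),\tag{1}$$
with $F$ linear. This factorization motivates [3], and rescaling a latent vector is also used in practice [4,5]. The natural strengthening of [3] would be that a version of (1) always works, once $F$ may be nonlinear and the noise may be adapted to the source. The noisy XOR example of [3] is consistent with this hope. Gaussian noise fails there, but a single crossover probability traces the whole path.

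**Questions and contributions.** **(Q1) Price:** how well can $m$ scalar controls follow the IB path? **(Q2) Scope:** which sources and architectures pay that price?

1. **Worst case (Q1).** Theorems 1 and 2 determine the loss up to absolute constants, jointly in the number of controls, the number of labels and the budget range. The lower bound holds even on average over a grid of at most $4m$ budgets.
2. **Typical sources (Q2).** For almost every source with $|\mathcal X|\ge4$, no finite number of controls is exact. Up to a source-dependent constant, $m$ controls do no better than $m$ separately trained encoders (Theorem 3).
3. **Architecture (Q2).** Scheme (1) attains the worst-case order up to an additive $\log(1+\log K)+4$. With dependent randomized features, two gains suffice (Theorem 4).

**Table 1.** Relation to earlier guarantees.

| Work | Budget-dependent part | Guarantee |
|---|---|---|
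| Gaussian IB [2] | monotone gains | exact for Gaussian sources |
| Flexible VIB [4] | one signal-to-noise ratio | optimal for a Taylor surrogate |
| Successive refinement [6] | position in one degraded chain | exact for special sources |
| Separation [3] | an unrestricted compressor | exact for sufficient $F$ |
| This paper | $m$ arbitrary controls | tight worst-case and typical loss |

## 2 Problem formulation and related work

The alphabets $\mathcal X,\mathcal Y$ are finite, $P=P_X$ has full support, and $W=P_{Y|X}$. We use nats. A variable $T$ with $Y-X-T$ is identified with its channel from $X$, whose output space may be any standard Borel space. Put
$$\mathcal J_\lambda(T)=H(Y|T)+\lambda I(X;T),\qquad J^\star(\lambda)=\min_T\mathcal J_\lambda(T),\qquad e_\lambda(T)=\mathcal J_\lambda(T)-J^\star(\lambda).$$
We call $e_\lambda$ the *excess*. Write $Z\preceq T$ if the channel $Z$ is the channel $T$ followed by a Markov kernel. Outside Section 5, $c$ and $C$ denote positive absolute constants unless a dependence is stated.

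**Definition 1 (Controls).** A *control* is a family of channels $(S_\lambda)_\lambda$, any two of which are comparable under $\preceq$. An *$m$-control scheme* outputs $T_\lambda=(S_{1,\lambda},\dots,S_{m,\lambda})$, where the $m$ controls are run independently given $X$.

A control need not be monotone or continuous in $\lambda$. It may be designed with full knowledge of the source, and the decoder is optimal at each budget. Each of the following is one control:

- a feature block of any dimension, multiplied by one gain and observed in white Gaussian noise;
- a code with an adjustable erasure probability, crossover probability or truncation length;
- a separately trained encoder that is switched on or off;
- all of (1), in any dimension, if every $|D_{ii}|$ is nondecreasing in $\beta$.

The definition does not cover modulation inside a network whose later layers discard information before the rate is measured.

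**Definition 2 (Control gap).** For $\bar\beta\in[4,\infty]$, let
$$\Gamma_m(P_{XY},\bar\beta)=\inf_{m\text{-control schemes}}\ \sup_{\lambda\in(0,1],\ \lambda\ge1/\bar\beta}e_\lambda(T_\lambda).$$
Let $\Gamma(m,K,\bar\beta)$ be its supremum over sources with at most $K\ge2$ labels.

Budgets $\lambda\ge1$ are served by a constant. Since the controls see all of $X$, the sufficiency deficit is zero, and the gap is entirely the compressor-expressiveness term of [3]. Our main result is
$$\Gamma(m,K,\bar\beta)\asymp\gamma,\qquad \gamma:=\frac{\log K\,\log R}{m^2},\qquad R:=\min\{m+1,K,\bar\beta\}.\tag{2}$$

**Posterior form.** For a law $\mu$ on $\mathcal X$, let
$$\Psi_\lambda(\mu)=\mathrm{KL}(\mu W\|PW)-\lambda\,\mathrm{KL}(\mu\|P).$$
Then
$$H(Y)-\mathcal J_\lambda(T)=\mathbb E\,\Psi_\lambda(P_{X|T}).\tag{3}$$
Every distribution of posteriors with mean $P$ comes from a channel. So $H(Y)-J^\star(\lambda)$ is the concave envelope of $\Psi_\lambda$ at $P$, and a finite-valued channel attains it. This viewpoint is due to Witsenhausen and Wyner [12].

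**Related work.** *Sufficiency:* reduction of the IB to a sufficient statistic appears in [7,8,3]. The XOR lower bound in [3] concerns one noise family at a fixed budget, and it disappears when the noise is free.

*Successive refinement:* exactness of one control amounts to the degradation condition of Equitz and Cover [9]. Lastras and Berger [10] bound the loss from refinement under squared error. The closest IB work is that of Charvin, Catenacci Volpi and Polani [6]. They characterize refinability by inclusion of convex hulls of posteriors, prove it for binary, Gaussian and deterministic-label problems, and study its failure numerically. Lemma 2 below is a quantitative form of their geometric obstruction. Stiles and Wornell [11] give a two-rate regret example for fixed pretexts in a multitask model. We know of no earlier lower bound against several arbitrary controls.

*Onset of learning:* Section 5 uses the description of the first transition by the strong data-processing constant [13,14]. Implicit differentiation of the IB path is developed in [15].

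## 3 Rotating posteriors: the obstruction to sharing a control

If there are more budgets than controls, some budget is not the chosen peak of any control. Its encoder is then assembled from pieces that are also available at other budgets. This is costly when good encoders for different budgets have little in common.

**Lemma 1 (Counting).** Let $\lambda_1,\dots,\lambda_Q$ be budgets, with $Q\ge2m$. For each $j$ let $I_j(T)=a_jI(X;T|V_j)$, where $a_j>0$ and $V_j$ is a function of $X$. Suppose that, for all channels:

1. $I_j(T)\ge b-e_{\lambda_j}(T)$;
2. $I_j(Z)\le w_{jk}\,[e_{\lambda_j}(T)+e_{\lambda_k}(T')]$ whenever $k\ne j$, $Z\preceq T$ and $Z\preceq T'$.

Assume $w_{jk}=w_{kj}\ge0$ and $\sum_{k\ne j}w_{jk}\le w$. Then every $m$-control scheme satisfies
$$\frac1Q\sum_je_{\lambda_j}(T_{\lambda_j})\ge\frac b{2(1+2w)}.$$

*Proof.* For each control $i$ choose $k(i)$ such that $S_{i,\lambda_j}\preceq S_{i,\lambda_{k(i)}}$ for all $j$. At least $Q/2$ indices are never chosen. Fix such an index $j$, and put $Z_k=(S_{i,\lambda_j}:k(i)=k)$ for $k\ne j$.

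These blocks make up $T_{\lambda_j}$. They are independent given $X$, so $I_j(T_{\lambda_j})\le\sum_kI_j(Z_k)$. Also $Z_k\preceq T_{\lambda_j}$, and degrading each coordinate separately shows $Z_k\preceq T_{\lambda_k}$. Writing $e_j=e_{\lambda_j}(T_{\lambda_j})$, we obtain
$$b\le e_j+\sum_{k\ne j}w_{jk}(e_j+e_k).$$
Sum over the unchosen indices. ∎

Let $f_T=P_{X|T}/P-1$, a random element of $L^2(P)$. For a linear subspace $\mathsf N$ define $\operatorname{dev}_{\mathsf N}(T)=\mathbb E\operatorname{dist}(f_T,\mathsf N)^2$.

**Lemma 2 (Common degradations).** Let the line $\mathsf L$ be spanned by a unit vector at distance $\vartheta$ from $\mathsf N$. If $Z\preceq T$ and $Z\preceq T'$, then
$$\vartheta^2I(X;Z)\le8\operatorname{dev}_{\mathsf L}(T)+2\operatorname{dev}_{\mathsf N}(T').$$

*Proof.* Decompose $f=f_0+f_1$ with $f_0\in\mathsf L$ and $f_1\perp\mathsf L$. Then $\vartheta\|f_0\|=\operatorname{dist}(f_0,\mathsf N)\le\operatorname{dist}(f,\mathsf N)+\|f_1\|$. Hence
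$$\vartheta\|f\|\le2\operatorname{dist}(f,\mathsf L)+\operatorname{dist}(f,\mathsf N).$$
Apply this to $f_Z$, square, and use $I(X;Z)\le\mathbb E\|f_Z\|^2$. Under the coupling $X-T-Z$ we have $f_Z=\mathbb E[f_T|Z]$, so Jensen's inequality gives $\operatorname{dev}_{\mathsf L}(Z)\le\operatorname{dev}_{\mathsf L}(T)$. Likewise $\operatorname{dev}_{\mathsf N}(Z)\le\operatorname{dev}_{\mathsf N}(T')$. ∎

**Lemma 3 (Two contact points).** Let $\Psi_\tau(\mu)$ be jointly continuous in a parameter $\tau$ and a point $\mu$ of the simplex, and jointly smooth for interior $\mu$. Let an affine function $A_\tau$ be tangent to $\Psi_\tau$ at two distinct interior points $\nu_\tau,\mu_\tau$ that depend continuously on $\tau$. At $\tau_0$, suppose that both Hessians are negative definite and that $\Psi_{\tau_0}<A_{\tau_0}$ at all other points. Then, for $\tau$ near $\tau_0$,
$$A_\tau-\Psi_\tau\ge c\operatorname{dist}(\cdot,\{\nu_\tau,\mu_\tau\})^2.$$
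If moreover $\Psi_\tau$ is the function in (3) and $P\in[\nu_\tau,\mu_\tau]$, then
$$I(X;T)\ge A_\tau(P)-e_\lambda(T),\qquad e_\lambda(T)\ge c\operatorname{dev}_{\mathsf L_\tau}(T),$$
where $\mathsf L_\tau=\mathbb R\,(\mu_\tau-\nu_\tau)/P$. Here $c>0$ depends on the family.

*Proof.* On fixed small balls about the two contact points, the Hessians remain uniformly negative definite, and Taylor's theorem applies. Outside these balls, $A_\tau-\Psi_\tau$ stays above a positive constant by compactness. This proves the first claim.

The channel with posteriors $\nu_\tau,\mu_\tau$ now maximizes (3), with value $A_\tau(P)$. Therefore
$$e_\lambda(T)=\mathbb E(A_\tau-\Psi_\tau)(P_{X|T}).$$
Both $\nu_\tau/P-1$ and $\mu_\tau/P-1$ lie on $\mathsf L_\tau$, which gives the bound on the deviation. Finally, $I(X;T)\ge I(Y;T)\ge H(Y)-\mathcal J_\lambda(T)=A_\tau(P)-e_\lambda(T)$. ∎

## 4 Worst-case theory: the price of $m$ controls

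### 4.1 A perturbed noisy XOR

**Example 1.** Let $X=(U_1,U_2,U_3)$ be uniform on $\{\pm1\}^3$, and put $V=(U_1,U_2)$ and $a=0.8$. Let $Y_0$ equal $U_1$, $U_2$, $U_3$ or a fresh uniform sign, with probabilities $a$, $\rho$, $\theta$ and $1-a-\rho-\theta$. The label is $Y=V$ with probability $\alpha$, and $Y=Y_0$ otherwise. All selections are independent of each other and of $X$. There are six labels, or two if $\alpha=0$.

When $\alpha=\rho=\theta=0$, this is the example of [3] after reduction to the sufficient bit. The bit $U_2$ will make the optimal posteriors rotate with the budget. The faint bit $U_3$ enters the optimal encoder near $\lambda=1/2$, but is absent from it throughout a long range of smaller budgets.

**Proposition 1 (Incompatible budgets).** There are absolute constants $\rho,\epsilon_0>0$ and an interval $\Lambda\subset[1/4,1]$ of positive length with the following property. Let $\alpha,\theta\in[0,\epsilon_0]$ and $\lambda\in\Lambda$. Let $Z\preceq T$ and $Z\preceq T'$, and put $E=e_\lambda(T)+e_{\lambda'}(T')$. Then:

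- (a) $I(X;T)\ge c-e_\lambda(T)$.
- (b) If $\lambda'\in\Lambda\setminus\{\lambda\}$, then $I(X;Z)\le CE/(\lambda-\lambda')^2$.
- (c) If $0<2\theta\le\lambda'\le\alpha$, then $I(X;Z)\le CE/\theta^3$.
- (d) If $\lambda'\ge2$, then $I(X;Z)\le E$.

*Proof.* *Step 1 (the unperturbed problem).* Let $\psi(s)$ be the divergence of a sign with mean $s$ from a uniform sign, so that $\psi'=\operatorname{artanh}$. With $h=aU_1+\rho U_2+\theta U_3$ and $\tau=(\lambda,\alpha,\rho,\theta)$, the function in (3) is
$$\Psi_\tau(\mu)=(1-\alpha)\psi(\mathbb E_\mu h)+\alpha\,\mathrm{KL}(\mu_V\|P_V)-\lambda\,\mathrm{KL}(\mu\|P).$$
This formula makes sense in a full neighborhood of $\tau_0=(\tfrac12,0,0,0)$. At $\tau_0$ it equals
$$G(\mathbb E_\mu U_1)-\tfrac12\mathbb E_\mu\mathrm{KL}(\mu_{U_2U_3|U_1}\|P_{U_2U_3}),\qquad G(s)=\psi(as)-\tfrac12\psi(s).$$
The sign of $G''(s)$ is that of $0.14-0.32s^2$. Also $G'(0)=0$ and $G'(1^-)=-\infty$. Thus the even function $G$ has exactly two maximizers $\pm s_0$, with $0<s_0<1$, $G(s_0)>0$ and $G''(s_0)<0$. The only maximizers of $\Psi_{\tau_0}$ are therefore $P(1\pm s_0U_1)$, and both Hessians are negative definite.

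*Step 2 (continuation).* Restrict $f\mapsto\Psi_\tau(P(1+f))$ to odd functions, meaning $f(-x)=-f(x)$. The implicit function theorem gives a critical point $f_\tau$, smooth in $\tau$, with $f_{\tau_0}=s_0U_1$.

The tangent function at $P(1+f_\tau)$ is constant in odd directions, so it is invariant under $x\mapsto-x$. Since $\Psi_\tau$ has the same invariance, this function is also tangent at $P(1-f_\tau)$. Lemma 3 gives (a) and
$$e_\lambda(T)\ge c\operatorname{dev}_{\mathbb Rf_\tau}(T).\tag{4}$$
The critical-point equation is
$$\operatorname{artanh}f_\tau=uh+\frac\alpha\lambda\operatorname{artanh}\mathbb E[f_\tau|V],\qquad u=\frac{1-\alpha}\lambda\operatorname{artanh}\mathbb E[hf_\tau].\tag{5}$$
Near $\tau_0$, $u$ is bounded below by a positive constant, and $|f_\tau|$ is bounded away from $1$.

*Step 3 (rotation).* Put $\varsigma=\mathbb E[U_2f_\tau]/\mathbb E[U_1f_\tau]$. For $\alpha=\theta=0$, equation (5) gives $f_\tau=\tanh(uh)$, and so
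$$\varsigma=\frac{\sinh(2u\rho)}{\sinh(2ua)}.$$
For $0<\rho<a$ its derivative in $u$ is negative, because $t\coth t$ is strictly increasing.

When also $\rho=0$, the number $s=\tanh(ua)$ solves $a\psi'(as)=\lambda\psi'(s)$. At $\tau_0$ this gives $\partial_\lambda s=\psi'(s_0)/G''(s_0)\ne0$, hence $\partial_\lambda u\ne0$. Fix a sufficiently small $\rho>0$. Then $\partial_\lambda\varsigma\ne0$ at $(\frac12,0,\rho,0)$. Choose $\Lambda$ around $\frac12$ and $\epsilon_0$ so small that Step 2 applies and $|\partial_\lambda\varsigma|\ge c$ throughout.

Let primes denote values at $\lambda'$. The vector $U_2-\varsigma'U_1$ is orthogonal to $f_{\tau'}$, and its inner product with $f_\tau$ is $(\varsigma-\varsigma')\mathbb E[U_1f_\tau]$. So $f_\tau/\|f_\tau\|$ is at distance at least $c|\lambda-\lambda'|$ from $\mathbb Rf_{\tau'}$. Lemma 2 and (4) give (b).

*Step 4 (distant budgets).* Revealing the selection that defines $Y_0$ shows that $I(T';Y_0|V)\le\theta I(T';U_3|V)$. For $2\theta\le\lambda'\le\alpha$ it follows that
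$$\begin{aligned}
I(T';Y)-\lambda'I(T';X)&=(1-\alpha)I(T';Y_0)+(\alpha-\lambda')I(T';V)-\lambda'I(T';U_3|V)\\
&\le(1-\alpha)I(V;Y_0)+(\alpha-\lambda')H(V)-\theta I(T';U_3|V).
\end{aligned}$$
The first two terms on the last line are the value of the encoder $V$. Put $\mathsf N=U_3^\perp$. Independence of $U_3$ and $V$, together with $\psi(s)\ge s^2/2$, gives
$$e_{\lambda'}(T')\ge\theta I(T';U_3)\ge\tfrac\theta2\operatorname{dev}_{\mathsf N}(T').$$
By (5), $\operatorname{artanh}f_\tau(v,1)-\operatorname{artanh}f_\tau(v,-1)=2u\theta$ for every $v$. Hence $\mathbb E[U_3f_\tau]\ge c\theta$. Lemma 2 with $\vartheta\ge c\theta$ proves (c).

For $\lambda'\ge2$, comparison with a constant encoder gives $e_{\lambda'}(T')\ge I(X;T')\ge I(X;Z)$. This proves (d). ∎

### 4.2 The lower bound

**Theorem 1 (Worst-case lower bound).** For all $m\ge1$, $K\ge2$ and $\bar\beta\in[4,\infty]$, there are a source with at most $K$ labels and a grid of at most $4m$ positive budgets in $[1/\bar\beta,1]$ on which every $m$-control scheme has average excess at least $c\gamma$.

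*Proof.* Fix an integer constant $M\ge\max\{8,1/\epsilon_0\}$. Suppose first that $R\ge M^4$, and set
$$d=\Big\lfloor\tfrac14\log_MR\Big\rfloor,\qquad n=\Big\lfloor\frac{\log K}{2d\log6}\Big\rfloor\ge1,\qquad\alpha=M^{-1},\qquad\theta=M^{-d}.$$

*Step 1 (the source).* Take independent copies $(X_i,Y_i)$ of Example 1, arranged in levels $g=0,\dots,d-1$. Level $g$ consists of $M^g$ groups of $n$ copies. The input $X$ lists all the $X_i$.

The label consists of an independent uniform index $\iota\in\mathbb Z_{M^{d-1}}$ and, for every level $g$, the labels of group $\iota\bmod M^g$. It takes at most $M^{d-1}6^{nd}\le K$ values. A copy $i$ in level $g$ is revealed with probability $p_i=M^{-g}$.

*Step 2 (reduction to one copy).* Order the copies in any way, and regard $T^{(i)}=(T,X_{<i})$ as a channel from $X_i$. The chain rule and data processing give
$$I(X;T)=\sum_iI(X_i;T^{(i)}),\qquad I(Y;T)\le\sum_ip_iI(Y_i;T^{(i)}).$$
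For the inequality, condition on $\iota$ and note that the earlier revealed labels are generated from $X_{<i}$ by independent noise. Equality holds for products of single-copy channels, so the optimal values add. Writing $e^0$ for the excess in Example 1, we obtain, for every ordering,
$$e_\lambda(T)\ge\sum_ip_i\,e^0_{\lambda/p_i}(T^{(i)}).\tag{6}$$
Also, $Z\preceq T$ implies $Z^{(i)}\preceq T^{(i)}$.

*Step 3 (the grid).* Let $N=\lceil2m/d\rceil$. Choose $t_1,\dots,t_N\in\Lambda$ with consecutive spacing $|\Lambda|/N$, and use the budgets $\lambda_{(g,q)}=M^{-g}t_q$. Their number lies between $2m$ and $4m$, and each is at least $2M^{-d}\ge1/\bar\beta$.

For $j=(g,q)$, let $V_j$ list the inputs outside level $g$, and order the copies so that level $g$ comes last. Put
$$I_j(T)=M^{-g}I(X;T|V_j)=M^{-g}\sum_{i\in\text{level }g}I(X_i;T^{(i)}).$$
Proposition 1(a) and (6) give the first hypothesis of Lemma 1 with $b=cn$.

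At another grid point $k=(g',q')$, the copies in level $g$ face the budget $M^{g-g'}t_{q'}$. This lies in $\Lambda$ if $g'=g$, is at least $2$ if $g'<g$, and lies in $[2\theta,\alpha]$ if $g'>g$. Apply parts (b), (d) and (c), respectively, to each copy, and use (6) with the same ordering at both budgets. This gives the second hypothesis with
$$w_{jk}=\begin{cases}CN^2/(q-q')^2,&g'=g,\\ CM^{3d},&g'\ne g.\end{cases}$$
Since $d^2M^{3d}\le M^{4d}\le2m$, we have $dM^{3d}\le N$. All row sums are therefore at most $CN^2$. Lemma 1 bounds the average excess below by
$$\frac{cn}{N^2}\ge\frac{c\,(nd)\,d}{m^2}\ge c\gamma.$$

*Step 4 (bounded $R$).* If $R<M^4$, use $d=1$, $\alpha=\theta=0$ and $n=\lfloor\log_2K\rfloor$. Each copy has two labels, and only parts (a) and (b) are needed. The same argument gives $cn/m^2\ge c\gamma$. ∎

**Remark 1.** The bound persists if the scheme is chosen by an independent random seed that is shown to the decoder, because the excess is then an average over the seed. It therefore covers public time-sharing. The source in Step 4 does not depend on $m$, and it forces a gap of $c\log K/m^2$ for every $m$ at once.

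### 4.3 A matching construction

In this subsection, fix either the class of all channels or the class of deterministic channels. Let $J(\lambda)$ be the minimum of $\mathcal J_\lambda$ in that class. Choose finite-valued minimizers $T^\lambda$, with rates $r(\lambda)$. The function $J$ is concave, and $r(\lambda)$ is a supergradient, so $r$ is nonincreasing.

**Lemma 4 (Separately trained encoders).** Suppose $r\le r_0$ on an interval of length $\Delta$. There are at most $N$ of the channels $T^{\lambda'}$, with $\lambda'$ in that interval, such that each budget in it is served by one of them to within $\Delta r_0/N^2$ of $J$.

*Proof.* We may assume $r_0>0$. Optimality at $\lambda'$ gives
$$\mathcal J_\lambda(T^{\lambda'})-J(\lambda)\le|\lambda-\lambda'|\,|r(\lambda)-r(\lambda')|.$$
The function $\lambda/\Delta-r(\lambda)/r_0$ is a sum of two nondecreasing terms, and its range lies in an interval of length $2$. Cut that interval into $N$ equal parts, and select one budget from each nonempty preimage. Within a part, the absolute changes of the two terms sum to at most $2/N$. Their product is thus at most $1/N^2$. ∎

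Controls can improve on separate encoders by being reused. An encoder built for a large $\lambda$ costs almost nothing to keep when $\lambda$ is much smaller.

**Theorem 2 (Matching upper bound).** For every source with at most $K$ labels, and for either class, some $m$-control scheme satisfies $\mathcal J_\lambda(T_\lambda)\le J(\lambda)+C\gamma$ throughout the budget range. Each control outputs a prefix of a fixed finite list of finite-valued channels from the class. In particular, (2) holds.

*Proof.* Put $H=\log K$ and fix $0<\delta\le H$.

*Step 1 (dyadic scales).* Scale $s\ge0$ is the interval $[2^{-s-1},2^{-s}]$. Let $\phi_s=2^{-s}r(2^{-s-1})$. The supergradient inequality gives
$$\phi_s\le4\,[J(2^{-s-1})-J(2^{-s-2})],\qquad\text{so}\qquad\sum_s\phi_s\le4H.\tag{7}$$
Consider the deterministic encoder $T=(\lceil NW(y|X)\rceil)_y$. Its rate is at most $K\log(N+1)\le KN$. The decoder $T_y/\sum_{y'}T_{y'}$ is at least $NW(y|X)/(N+K)$, so $H(Y|T)\le H(Y|X)+K/N$. Taking $N=\lceil\lambda^{-1/2}\rceil$ yields
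$$0\le J(\lambda)-H(Y|X)\le3K\sqrt\lambda\qquad(\lambda\le1).$$
Thus $\phi_s\le12K2^{-s/2}$. Use this for $s\ge2\log_2K$, and use Cauchy–Schwarz with (7) for smaller $s$. The result is
$$\sum_s\sqrt{\phi_s}\le CH.\tag{8}$$

Only the first $\lceil\log_2\bar\beta\rceil$ scales are needed. We may also stop at a dyadic $\lambda_*<1$ with $\lambda_*\log|\mathcal X|\le\delta$, since keeping its setting at all smaller budgets costs at most a further $\delta$. So the number of scales is finite. By Lemma 4, $1+\lfloor\sqrt{\phi_s/\delta}\rfloor$ channels serve scale $s$ to within $\delta$.

*Step 2 (reuse).* Divide the scales into epochs of $L=\lceil\log_2(4H/\delta)\rceil$ consecutive scales. Note that $L\le C\sqrt{H/\delta}$. By (7), (8) and Cauchy–Schwarz, the largest number $m_0$ of channels in an epoch satisfies
$$m_0\le C\sqrt{(H/\delta)\min\{L,\log\bar\beta,H\}}.\tag{9}$$
Use one bank of $m_0$ lists for even epochs and another for odd epochs. Going through the epochs in order, append the channels of each epoch to distinct lists in its bank. Run all channels independently given $X$.

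To serve a budget in scale $t$, reveal the list containing its chosen channel up to and including that channel. Reveal nothing from the other lists. The earlier entries come from distinct scales $s\le t-L$. They cannot increase $H(Y|T)$, and they increase the rate term by at most
$$2^{-t}\sum_{s\le t-L}2^s\phi_s\le4H2^{-L}\le\delta.$$
So $2m_0$ controls come within $3\delta$ of $J$.

*Step 3 (choice of accuracy).* Take $\delta=C_0\gamma$ with $C_0$ a large constant. If $\delta>H$, a constant encoder suffices. Otherwise $L\le C\log(m+1)$, and (9) gives $m_0\le Cm/\sqrt{C_0}\le m/2$. ∎

## 5 Typical sources: the obstruction is generic

For binary $X$, one control is exact (compare [6]). Indeed, increasing $\lambda$ adds a concave function to $\Psi_\lambda$, so the set where $\Psi_\lambda$ meets its envelope grows. The optimal posteriors are the nearest contact points on either side of $P$. They bound nested intervals, so the channels are ordered by degradation. This explains why one scalar suffices for noisy XOR. With more input letters, the optimal posteriors have room to rotate.

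**Theorem 3 (Almost every source).** Fix $|\mathcal X|\ge4$ and $|\mathcal Y|\ge2$. For Lebesgue-almost every $P_{XY}$ there is $c(P_{XY})>0$ such that, for all $m\ge1$,
$$\frac{c(P_{XY})}{m^2}\le\Gamma_m(P_{XY},\infty)\le\frac{\log|\mathcal X|}{m^2}.$$
The upper bound is achieved by switching between $m$ separately trained encoders.

*Proof.* The upper bound is Lemma 4. For the lower bound, we show that the optimum just after the first phase transition has two posteriors, on a line that rotates.

Assume that all probabilities are positive. For a function $\zeta$ on $\mathcal Y$, write $(W\zeta)(x)=\sum_yW(y|x)\zeta(y)$. For an input law $\nu$, define
$$\Pi_\nu g=\mathbb E_\nu\big[\mathbb E_\nu[g(X)|Y]\,\big|\,X\big].$$
This operator is self-adjoint on the mean-zero space $L_0^2(\nu)$. The Hessian of $\Psi_\lambda$ at $\nu$, in direction $\nu g$, is $-\langle g,(\lambda-\Pi_\nu)g\rangle_\nu$. Let $\sigma^2$ be the top eigenvalue of $\Pi_P$ on $L_0^2(P)$, and put
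$$\eta=\sup_{\mu\ne P}\varrho(\mu),\qquad\varrho(\mu)=\frac{\mathrm{KL}(\mu W\|PW)}{\mathrm{KL}(\mu\|P)}.$$

*Step 1 (almost surely $\eta>\sigma^2$).* Let $f,g$ be the top unit singular vectors of $P_{XY}/(P_XP_Y)-1\in L_0^2(P_X)\otimes L_0^2(P_Y)$. The top singular value $\sigma$ is almost surely positive and simple. Expansion gives
$$\Psi_{\sigma^2}(P(1+tf))=\tfrac16\sigma^2t^3\,(\mathbb Ef^3-\sigma\mathbb Eg^3)+O(t^4).$$
Thus $\eta>\sigma^2$ unless $\mathbb Ef^3=\sigma\mathbb Eg^3$.

Fix the marginals. Lebesgue measure on the tensor product is invariant under orthogonal maps of the first factor. A Haar-random such map makes $f$ uniform on the unit sphere while preserving $\sigma$ and $g$. On that connected sphere, $\mathbb Ef^3$ is analytic and odd. It is nonzero at the standardized indicator of a letter of mass less than $1/2$. Its level sets are therefore null, and Fubini's theorem proves the claim.

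Since $\limsup_{\mu\to P}\varrho(\mu)=\sigma^2$, the value $\eta$ is attained at some $\mu\ne P$. This $\mu$ maximizes $\Psi_\eta$. It is interior, because $W>0$ and entropy has infinite inward slope at the boundary. Put $z=\log(\mu/P)$ and $\zeta=\log(\mu W/PW)$. Stationarity and $\Psi_\eta(\mu)=0$ give
$$\eta z=W\zeta.\tag{10}$$

*Step 2 (the maximizer is almost surely unique).* Hold a maximizer $\mu$ fixed and differentiate $\varrho$ with respect to $P$, in directions $Pg$ with $g\in L_0^2(P)$. The gradient is
$$\frac{(\eta-\Pi_P)(\mu/P-1)}{\mathrm{KL}(\mu\|P)}.$$
As $\eta>\sigma^2$, it determines $(\mu-P)/\mathrm{KL}(\mu\|P)$. This in turn determines $\mu$, since $\mathrm{KL}(P+tv\|P)/t$ increases strictly in $t>0$.

Suppose there are two maximizers. Choose an open ball $O\ni P$, with rational center and radius, containing neither. The function $\max_{\mu\notin O}\varrho(\mu)$ is locally Lipschitz in $(P,W)$ for $P\in O$. At our source it is touched from below by two smooth functions with different gradients, so it is not differentiable. Rademacher's theorem, applied to countably many balls, shows that such sources form a null set.

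*Step 3 (the maximizer is almost surely nondegenerate).* Define
$$\mathcal G(\nu,\mu,\lambda)=\lambda\log(\mu/\nu)-W\log(\mu W/\nu W)\in\mathbb R^{\mathcal X}.$$
The equation $\mathcal G=0$ says exactly that $\Psi_\lambda$ has a common tangent at $\nu$ and $\mu$. The differential of $\mathcal G$ in direction $(\nu g_0,\mu g_1,\dot\lambda)$ is
$$-(\lambda-\Pi_\nu)g_0+(\lambda-\Pi_\mu)g_1+\dot\lambda\log(\mu/\nu).\tag{11}$$
Consider the open set where $\mu\ne\nu$ and $\lambda-\Pi_\nu$ is positive definite. There (11) is onto: the first term covers $L_0^2(\nu)$, and $\log(\mu/\nu)$ has nonzero $\nu$-mean.

Apply Sard's theorem to the projection of the zero set onto $(\nu,W)$. For almost every $(P,W)$, the differential in $(\mu,\lambda)$ alone is then invertible at the solution (10). In particular $\eta-\Pi_\mu$ is injective. It is therefore positive definite, since $\mu$ is a maximizer.

Call a source *regular* if the conclusions of Steps 1–3 hold. Near a regular source, the implicit function theorem continues $(\mu,\eta)$ analytically. Lemma 3, with contact points $P,\mu$ and tangent $0$, shows that the continuation is still the unique maximizer. So regular sources form an open set of full measure.

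*Step 4 (the path after the transition).* For a regular source, the implicit function theorem solves
$$\mathcal G(\nu_t,\mu_t,\lambda_t)=0,\qquad\nu_t=P-t(\mu_t-P),\qquad(\mu_0,\lambda_0)=(\mu,\eta).$$
Write $\dot\mu=\mu g_1$ for the derivative at $t=0$. By (11),
$$(\eta-\Pi_P)(e^z-1)+(\eta-\Pi_\mu)g_1+\dot\lambda z=0.\tag{12}$$
The numbers
$$b_0=\eta\chi^2(\mu\|P)-\chi^2(\mu W\|PW),\qquad b_1=\eta\chi^2(P\|\mu)-\chi^2(PW\|\mu W)$$
are positive, since both operators in (12) are positive definite. Averaging (12) under $\mu$ gives $\dot\lambda=-b_0/\mathrm{KL}(\mu\|P)<0$.

Call the source *straight* if $\dot\mu=\kappa(\mu-P)$ for some $\kappa$. In that case, averaging (12) under $P$ gives $\kappa b_1=-\dot\lambda\,\mathrm{KL}(P\|\mu)$. Thus $\kappa$ and $\dot\lambda$ are determined by $P,\mu,PW,\mu W,\eta$. Equation (12) becomes
$$\eta\varphi(z)-W\varphi(\zeta)+\dot\lambda z=0,\qquad\varphi(v)=e^v-1+\kappa(1-e^{-v}).\tag{13}$$

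*Step 5 (straight sources form a null set).* Straightness is the vanishing of the analytic function $\dot\mu\wedge(\mu-P)$. If it holds on a set of positive measure, it holds on a nonempty open set $\mathcal O$ of regular sources. We derive a contradiction. Orthogonality in this step is Euclidean.

First, for $x\ne x'$, the equality $z(x)=z(x')$ cannot hold on an open set. Suppose it did. Since $\zeta$ is nonconstant, there is $v\perp\mathbf 1$ with $v\cdot\zeta\ne0$. Add $\epsilon v/P(x)$ to row $x$ of $W$, and subtract $\epsilon v/P(x')$ from row $x'$. This preserves $\mu'W$, and hence $\varrho(\mu')$, for every $\mu'$ with $\mu'(x)/P(x)=\mu'(x')/P(x')$. The old and new maximizers both have this property, so they coincide. Then $\eta,z,\zeta$ are unchanged while $(W\zeta)(x)$ changes, contrary to (10).

We may therefore pick a source in $\mathcal O$ at which $z$ takes $|\mathcal X|\ge4$ distinct values. Since $\varphi''$ has at most one zero, $\varphi$ agrees with an affine function at no more than three points. So $\varphi(z)\notin\operatorname{span}(\mathbf 1,z)$. By (10) and (13), it follows that $\varphi(\zeta)\notin\operatorname{span}(\mathbf 1,\zeta)$.

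Choose $v\perp\mathbf 1,\zeta$ with $v\cdot\varphi(\zeta)\ne0$, and choose a nonzero $u\perp P,\mu$. Replace $W$ by $W+\epsilon uv^\top$. For small $\epsilon\ne0$ this is a channel, the source stays in $\mathcal O$, and $PW$, $\mu W$ and $W\zeta$ are unchanged. By local uniqueness in (10), $\mu$ and $\eta$ are unchanged, and hence so are $\kappa$ and $\dot\lambda$. But $W\varphi(\zeta)$ changes, which contradicts (13).

*Step 6 (the gap).* Take a regular source that is not straight. The line $\mathsf L_t=\mathbb R(\mu_t-P)/P$ has nonzero angular velocity at $t=0$. For small $t,t'$, the sine of the angle between $\mathsf L_t$ and $\mathsf L_{t'}$ is thus at least $c|\lambda_t-\lambda_{t'}|$.

Fix a small $t_1>0$ and let $t\in[t_1,2t_1]$. Then $P$ lies strictly between $\nu_t$ and $\mu_t$. Lemma 3 applies, and it gives $A_t(P)\ge c$ because $\Psi_{\lambda_t}(P)=0$. Since $\dot\lambda<0$, these budgets fill an interval in $(0,1)$.

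Choose $2m$ equally spaced budgets in that interval. Lemmas 2 and 3 verify the hypotheses of Lemma 1 with $I_j(T)=I(X;T)$, $b=c$ and $w_{jk}=Cm^2/(j-k)^2$. The lower bound follows. ∎

## 6 Gaussian noise: deterministic and randomized features

We return to the literal form (1), with $m$ real features. The gap is defined as in Definition 2, with the infimum restricted to the stated architecture. A randomized $F$ has a budget-free law, and its randomness is not shown to the decoder.

**Theorem 4 (Three kinds of frozen features).**

- (a) For deterministic $F:\mathcal X\to\mathbb R^m$, the worst-case gap lies between $c\gamma$ and $C\gamma+\log(1+\log K)+4$.
- (b) For randomized $F$ whose coordinates are independent given $X$, it is $\Theta(\gamma)$.
- (c) For unrestricted randomized $F$, the gap is zero for every finite source already at $m=2$.

*Proof.* The lower bounds follow from Theorem 1.

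*Step 1 (a gain selects a prefix).* Store a list $Z_1,\dots,Z_N\in\{0,\dots,q-1\}$ in the feature $\sum_jB^{-2j}Z_j$, where $B$ is a large integer. At gain $B^{2k+1}$, distinct prefixes $Z_{\le k}$ contribute signals at least $B$ apart. The remaining digits contribute at most $2q/B$.

As $B\to\infty$, Fano's inequality gives $H(Z_{\le k}|T)\to0$, and the Gaussian capacity bound gives $I(Z_{>k};T|Z_{\le k})\to0$. So $I(X;T)$ and $I(Y;T)$ converge to their values for the prefix. The same argument applies jointly to several lists. Convergence of $\mathcal J_\lambda$ is uniform over the finitely many settings and over $\lambda\le1$. Together with Theorem 2, this proves (b).

*Step 2 (deterministic features).* We use the strong functional representation lemma of Li and El Gamal [16]. It states that any channel can be written as $T=g(X,\Omega)$, with $\Omega$ independent of $X$ and, in bits,
$$H(T|\Omega)\le I(X;T)+\log_2(1+I(X;T))+4.$$
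This implies the corresponding inequality in nats with a natural logarithm.

Apply it to an optimal channel of rate $r$, taking $\Omega$ independent of $(X,Y)$. Since $H(Y|T,\Omega)\le H(Y|T)$, some deterministic encoder $g(\cdot,\omega)$ has excess at most $\lambda\log(1+r)+4$. For $\lambda\le1$,
$$\lambda\log(1+r)\le\log(1+\lambda r)\le\log(1+\log K),$$
because $\lambda r\le J^\star(\lambda)\le H(Y)$. Theorem 2 for the deterministic class and Step 1 now give (a).

*Step 3 (two gains).* Fix $\delta>0$. By Lemma 4, finitely many channels $T_1,\dots,T_N$, with values in some $\mathbb Z_q$, serve all budgets to within $\delta$. Draw independent uniform one-time pads [17] $\omega_1,\dots,\omega_N\in\mathbb Z_q$. Store the lists
$$(\omega_1,\dots,\omega_N)\qquad\text{and}\qquad(T_N+\omega_N,\dots,T_1+\omega_1)$$
in two features. To select $T_j$, reveal $\omega_i$ for $i\le j$ and $T_i+\omega_i$ for $i\ge j$. Both are prefixes. Together they are equivalent to $T_j$ and a uniform vector independent of $(X,Y,T_j)$. Step 1 and $\delta\downarrow0$ prove (c). ∎

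These constructions need features of high precision. They show what the architectures can express and are not proposed as training methods.

## 7 Conclusion

The Gaussian IB has a budget-free representation and a compressor made of finitely many gains. The first property extends to all sources [3]. The second fails for almost every finite source with at least four input letters, even with freely chosen features and independent noise of any kind. With $m$ controls, the worst-case loss has order $m^{-2}\log K\,\log\min\{m+1,K,\bar\beta\}$. Public randomness and independent private randomness do not change this order, while hidden randomness shared by two features removes the loss.

Two cases remain open. Theorem 3 does not cover three-letter inputs. For deterministic features in Gaussian noise, Theorem 4(a) is tight only when $\gamma$ dominates the additive term, as it does for fixed $m$ and large $K$.
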